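# On the damping tolerated by integral action in port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study which unknown damping forces can be tolerated by integral action. The starting point is a controller of Ferguson, Donaire, Ortega and Middleton, which rejects constant matched disturbances for every constant damping matrix. For fully-actuated mechanical systems with at least two degrees of freedom we prove three results.

First, among smooth friction laws that vanish at rest and are periodic in the configuration, this controller is globally stabilising for all inertia matrices and all positive gains exactly when the friction is the gradient of a convex function of the velocity alone. Second, it tolerates all configuration-dependent damping matrices between $aI$ and $bI$, on all plants, exactly when its scalar damping gain exceeds $(b-a)^2/(8(a+b))$. Third, every smooth finite-dimensional integral controller with an exponentially stable nominal closed loop either is destabilised by a constant damping matrix, or has periodic orbits for damping matrices of large size $\lambda$ that vary by only $O(\sqrt\lambda)$. These orbits can be made attracting if the non-zero eigenvalues of the linearised controller have negative real part. The exponent $1/2$ is optimal.

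## I. Introduction

Integral action control (IAC) is added to an energy-shaping controlled port-Hamiltonian (pH) system to remove the effect of constant disturbances. Designs that preserve the pH structure usually require the damping matrix, which is seldom known accurately. An exception appears in remark R8 of [1]. If the damping on the actuated coordinates is constant, positive definite and decoupled from the other coordinates, a special choice of gains removes it from the control law. The resulting IAC works for every such matrix, however large.

Physical damping is rarely described by a constant matrix. It includes dry friction and drag, and it changes with the configuration. This raises a question that seems not to have been considered: *what is the true class of damping forces that this IAC tolerates, and could another integral controller do without the constancy assumption?*

We answer it for fully-actuated mechanical systems with at least two degrees of freedom. Dependence on the velocity is harmless if it comes from a convex potential. Dependence on the configuration is not. Every smooth integral controller with an exponentially stable nominal closed loop fails to be globally stabilising for some positive definite damping matrix whose *relative* variation is as small as we please.

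Section II states the problem and Section III relates it to the literature. Section IV gives a stability result for general pH systems. The converse results, which are the main contribution, are in Section V. Examples and conclusions follow in Sections VI and VII.

**Notation.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. Matrix inequalities refer to symmetric matrices. Functions are $C^\infty$ unless stated otherwise. For a convex, possibly nonsmooth, $\Phi:\mathbb R^m\to\mathbb R$, the subdifferential is $\partial\Phi$ and the conjugate is $\Phi^*(\eta):=\sup_v[\eta^\top v-\Phi(v)]$. GAS stands for globally asymptotically stable.

## II. Problem formulation

### A. Perturbed system model

Consider the pH system

$$
\begin{aligned}
\dot x_a&=J_{aa}(x)y_a+J_{au}(x)y_u-f+u-d,\\
\dot x_u&=-J_{au}^\top(x)y_a+[J_{uu}(x)-R_{uu}(x)]y_u,
\end{aligned}\tag{1}
$$

where $x=(x_a,x_u)$, $x_a\in\mathbb R^m$, $y_a=\nabla_{x_a}\mathcal H$ and $y_u=\nabla_{x_u}\mathcal H$. The matrices $J_{aa},J_{uu}$ are skew-symmetric and $R_{uu}\ge0$. The Hamiltonian is radially unbounded, with $\mathcal H(x)>\mathcal H(x^\star)=0$ for $x\ne x^\star$. The constant disturbance $d$ and the damping force $f$ are unknown. We call $y_a$ *detectable* if every solution with $u-d-f\equiv0$ and $y_a\equiv0$ tends to $x^\star$.

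The IAC of [1, R8] is

$$
\begin{aligned}
u&=-[J_{aa}+R_c(x)]y_a-\kappa(x_a-x_c),\\
\dot x_c&=-R_c(x)y_a+J_{au}y_u,
\end{aligned}\tag{2}
$$

with $\kappa>0$. We take $R_c(x)\ge rI$ for a constant $r>0$.

By a *mechanical system* we mean the fully-actuated case $x_a=p$, $x_u=q\in\mathbb R^\ell$:

$$
\dot q=v:=M^{-1}(q)p,\qquad \dot p=-\nabla_q\mathcal H-f+u-d,\qquad
\mathcal H=\tfrac12p^\top M^{-1}(q)p+V(q).\tag{3}
$$

Here $M(q)>0$, and $V$ is radially unbounded, with $V(0)=0$ and no critical point other than $q=0$.

### B. Assumptions

The first assumption is used only for the stability result.

**Assumption 1.** The damping force satisfies

$$f\in\partial\Phi(y_a)+\Delta(x).\tag{4}$$

The function $\Phi:\mathbb R^m\to\mathbb R$, which may be nonsmooth, satisfies $\Phi\ge\Phi(0)=0$, and $\Phi-\frac c2|\cdot|^2$ is convex for some $c>0$. The map $\Delta$ is continuous and $|\Delta(x)|\le\rho|y_a|$ for some $\rho\ge0$.

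The second assumption says when a general smooth controller for (3),

$$\dot\xi=g(q,v,\xi),\qquad u=h(q,v,\xi),\qquad \xi\in\mathbb R^k,\tag{5}$$

provides integral action.

**Assumption 2.** For some $d=d_0$ and $f=R_0v$, with $R_0\ge0$ constant, the closed loop (3), (5) has an equilibrium $(q,v,\xi)=(0,0,\xi_0)$ with Hurwitz Jacobian. For all $d$ near $d_0$, the nearby equilibrium still has $q=0$.

Two comments clarify these assumptions.

**R1.** Under (4) the dynamics form an upper semicontinuous differential inclusion with nonempty compact convex values. Hence solutions exist, and bounded maximal solutions are defined for all $t\ge0$. From each point of the limit set of a bounded solution starts a solution that remains in that set [10].

**R2.** The controller (5) may have any order and may use exact knowledge of $M$ and $V$. Assumption 2 is purely local.

### C. Problem statement

For mechanical systems, determine:

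1. the friction laws that (2) tolerates with no condition on the inertia or the gains;
2. the gain $r$ needed for damping matrices in a given interval;
3. how much variation of the damping can be tolerated by any controller satisfying Assumption 2.

## III. Previous work and contributions of the paper

### A. Integral action with unknown damping

The analysis in [1] covers $f=R_{aa}y_a$ with $R_{aa}>0$ constant. In [2], a closely related IAC is shown to tolerate state-dependent damping, including coupling with the unactuated coordinates. It requires a known upper bound on $R_{aa}(x)$, and the gain corresponding to $R_c$ must exceed one third of that bound. Necessity is not addressed there.

### B. Integral action with monotone friction

As shown below, the IAC (2) passes the friction force through the filter $s/(s+\kappa)$. This is a Zames–Falb multiplier [3], and such multipliers preserve the positivity of gradients of convex functions [4]. The same filter arises in the friction observer of [5], where it is studied by passivity. For a point mass with Coulomb friction under PID control, global asymptotic stability is proved in [6].

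The closest result is [7, Lemma 3.2]. It treats a closed loop of the same form, with unit inertia, a quadratic potential and $C^1$ forces with symmetric partial Jacobians. Its Lyapunov function is defined by a maximisation, as is ours. The mechanism of Section IV is therefore known. We give the version that the converse results show to be sharp.

### C. Limitations of integral action

It is classical that integral action on position is incompatible with passivity from force to velocity [9]. This alone does not show that a *damper* can prevent convergence.

Recent impossibility results concern linear PID control. In [8], circular motions are used to construct a manipulator that no scalar gains regulate globally. By [7, Proposition 2.8], no diagonal gains handle a class of forces whose Jacobians have an unrestricted skew-symmetric part.

### D. Contributions of the paper

**C1.** Relative to [1], constant damping is replaced by any convex dissipation potential. For $\ell\ge2$ this class is shown to be exact among smooth friction laws that vanish at rest and are periodic in $q$ (Propositions 1 and 2).

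**C2.** Relative to [2], for the IAC (2) with scalar gain and mechanical systems with $\ell\ge2$, we obtain a necessary and sufficient gain condition. For $0\le R(q)\le bI$ the threshold is $b/8$, to be compared with $b/3$ (Proposition 3).

**C3.** Relative to [7], [8], our obstruction holds for every mechanical system with $\ell\ge2$ and every controller satisfying Assumption 2. It uses only symmetric, positive definite, nearly constant viscous damping, and its order of magnitude is optimal (Proposition 4).

## IV. Closed-loop energy function

### A. Closed-loop dynamics

In terms of $\eta:=-\kappa(x_a-x_c)-d$, the closed loop (1), (2) consists of the unchanged equation for $x_u$ together with

$$
\dot x_a=J_{au}y_u-R_cy_a-(f-\eta),\qquad \dot\eta=\kappa(f-\eta).\tag{6}
$$

**Proposition 1.** Consider (1), (2) under Assumption 1, with

$$\rho^2<4rc.\tag{7}$$

(i) All solutions are bounded, and the compact set of equilibria $\mathcal A:=\{x=x^\star,\ \eta\in\partial\Phi(0)\}$ is stable.

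(ii) If $\partial\Phi(0)=\{0\}$ and $y_a$ is detectable, the equilibrium $(x^\star,0)$ is GAS.

(iii) For a mechanical system, $\mathcal A$ is GAS with no further condition.

*Proof.* Since $\Phi$ is strongly convex, $\Phi^*$ is finite and $C^1$, and $\nu:=\nabla\Phi^*(\eta)$ is characterised by $\eta\in\partial\Phi(\nu)$ [11]. Moreover $\Phi^*\ge0$, with equality exactly on $\partial\Phi(0)$, and $\Phi^*(\eta)\ge|\eta|-\max_{|v|=1}\Phi(v)$. Thus

$$\mathcal W(x,\eta):=\mathcal H(x)+\kappa^{-1}\Phi^*(\eta)\tag{8}$$

is $C^1$, nonnegative and radially unbounded, and it vanishes exactly on $\mathcal A$.

We have $f-\Delta\in\partial\Phi(y_a)$ and $\eta\in\partial\Phi(\nu)$. Strong monotonicity of $\partial\Phi$ gives, almost everywhere,

$$
\begin{aligned}
\dot{\mathcal W}&\le-r|y_a|^2-(y_a-\nu)^\top(f-\eta)\\
&\le-r|y_a|^2-c|y_a-\nu|^2+\rho|y_a||y_a-\nu|.
\end{aligned}\tag{9}
$$

By (7), the last expression is negative definite in $(y_a,\nu)$. This proves (i).

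On the limit set $\Omega$ of a solution, $\mathcal W$ is constant, and it remains to show that the constant is zero. By R1 there is a solution in $\Omega$. By (9) it satisfies $y_a\equiv\nu\equiv0$.

In case (ii) this gives $f\equiv\eta\equiv0$ and $u\equiv d$. Detectability then implies $\mathcal W\to0$ along this solution.

In case (iii), $p\equiv0$ and $q$ is constant, so (6) gives $\dot\eta=-\kappa\nabla V(q)$. Boundedness forces $q=0$. Since $\nu=0$, also $\eta\in\partial\Phi(0)$, and so $\mathcal W=0$. ∎

### B. Discussion

**R3.** Let $f\in\partial\Psi(y_a)$ for *any* finite convex $\Psi\ge\Psi(0)=0$. Assumption 1 holds with $\Phi=\Psi+\frac r2|\cdot|^2$, $\Delta=-ry_a$ and $c=\rho=r$. Condition (7) is then automatic, so no bound on the friction is needed.

**R4.** Let $f=R(x)y_a$ and $K>0$. Taking $\Phi(v)=\frac\lambda2v^\top Kv$ shows that (7) holds whenever

$$\sup_x\|R(x)-\lambda K\|<2\sqrt{r\,\sigma_{\min}(K)}\,\sqrt\lambda,\tag{10}$$

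where $\sigma_{\min}(K)$ is the least eigenvalue of $K$. A fixed IAC thus tolerates variations proportional to the square root of the size of the damping.

## V. Main results

Throughout this section the plant is a mechanical system with $\ell\ge2$. A *loop* is a periodic curve $q(t)$ with $\dot q\neq0$ that is injective over a period. Points near a loop have unique coordinates $q(t)+n$ with $n\perp\dot q(t)$.

### A. The case of arbitrary gains

**Proposition 2.** Let $f=F(q,v)$, where $F$ is smooth, $2\pi$-periodic in each component of $q$, and $F(q,0)=0$. Fix $\kappa>0$ and the potential $V$. The following are equivalent.

(i) For every inertia matrix $M(q)$ and every $R_c=rI$ with $r>0$, the equilibrium $(q,p,\eta)=0$ of (2), (3) is GAS.

(ii) $F(q,v)=\nabla\Psi(v)$ for a convex function $\Psi$.

If (ii) fails, there is a non-constant periodic solution for some $r>0$ and some $M=\mu(q)I$, with $\mu$ constant outside a compact set.

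*Proof.* That (ii) implies (i) follows from Proposition 1 and R3. It remains to prove the last statement.

Let $q(t)$ be a curve along which $v=\dot q$ and $f=F(q,v)$ are $T$-periodic, and let $\eta$ be the periodic solution of $\dot\eta=\kappa(f-\eta)$. The energy removed by the filtered friction in one period is

$$\mathcal D:=\int_0^Tv^\top(f-\eta)\,dt=-\frac1\kappa\int_0^T\eta^\top\ddot q\,dt.\tag{11}$$

If (ii) fails, Lemma 1 in the Appendix provides a loop with $\mathcal D<0$. We turn this loop into a solution. Set

$$r:=-\mathcal D\Big/\int_0^T|v|^2dt>0,\qquad G(t):=-\nabla V(q)-rv-(f-\eta).$$

Then $\int_0^Tv^\top G\,dt=0$, so there is a positive $T$-periodic function $\mathcal K$ with $\dot{\mathcal K}=v^\top G$.

For $M=\mu(q)I$, the momentum equation in (6) reads

$$\frac{d}{dt}(\mu v)=\tfrac12|v|^2\nabla\mu+G.$$

It is satisfied if, along the loop,

$$\mu=\mu_0(t):=\frac{2\mathcal K}{|v|^2},\qquad
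\nabla\mu=\beta(t):=\frac{2}{|v|^2}\Big[\frac{d}{dt}(\mu_0v)-G\Big].$$

These two requirements are compatible, because

$$\beta^\top v=\frac2{|v|^2}\Big[v^\top\frac d{dt}(\mu_0v)-\frac d{dt}\big(\tfrac12\mu_0|v|^2\big)\Big]=\dot\mu_0.$$

Hence $\mu(q(t)+n):=\mu_0(t)+\beta(t)^\top n$ meets both, and it is positive near the loop. A cut-off function joins it to the constant $1$ while keeping it positive. ∎

**R5.** Periodicity covers all configuration-independent laws and friction in revolute joints. For viscous friction $F=R(q)v$ with $R$ periodic, the constancy assumed in [1] is therefore necessary for (i). Monotonicity in $v$ is not sufficient either: the law must be a gradient. Note that (i) ranges over all inertia matrices on $\mathbb R^\ell$, and a particular plant may tolerate more.

### B. The case of a given gain

**Proposition 3.** Fix $\kappa>0$, $R_c=rI$ with $r>0$, and $0\le a<b$. The equilibrium of (2), (3) is GAS for every $M$, every $V$ and every $f=R(q)v$ with $aI\le R(q)\le bI$ if and only if

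$$r>\frac{(b-a)^2}{8(a+b)}.\tag{12}$$

If (12) fails, there is a counterexample with $M=I$ and $V$ quadratic.

*Proof.* Put $c=(a+b)/2$ and $\rho=(b-a)/2$, so that (12) is (7). Sufficiency follows from Proposition 1 with $\Phi=\frac c2|v|^2$.

Now suppose $4rc\le\rho^2$. Since $\rho\le c$, we have $r<c$. Define

$$\sigma:=\sqrt{c/r-1},\qquad \omega:=\kappa/\sigma,\qquad \delta:=2r(-1+i\sigma),$$

so that $|\delta|=2\sqrt{rc}\le\rho$. Take $M=I$ and $V=\frac12(\omega^2+r\kappa)|q|^2$. Identify the first two coordinates with $\mathbb C$. The remaining ones are given damping $cI$ and stay at rest. On $\mathbb C$, set

$$R(q)v:=cv-\delta\,\frac{2q^2}{1+|q|^4}\,\bar v.$$

For $w\in\mathbb C$, the real-linear map $v\mapsto w\bar v$ is symmetric with eigenvalues $\pm|w|$. Hence $aI\le R(q)\le bI$.

Along $q=e^{i\omega t}$ we have $q^2\bar v=-v$, so $f=(c+\delta)v=r(\sigma+i)^2v$. The periodic solution of the filter is $\eta=\sigma f/(\sigma+i)$, which gives

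$$f-\eta=r(-1+i\sigma)v=-rv-r\kappa q.$$

Therefore $-\nabla V-rv-(f-\eta)=-\omega^2q=\dot v$, and this circular motion solves (6). ∎

### C. The case of arbitrary controllers

The preceding obstructions might be attributed to the simplicity of (2). The next result shows that redesigning the controller does not remove them.

**Proposition 4.** Consider any mechanical system with $\ell\ge2$, with $d=d_0$ and $f=R(q)v$, and any controller (5) satisfying Assumption 2. At least one of the following holds.

(i) For some constant $R>0$, the Jacobian at $(0,0,\xi_0)$ has an eigenvalue with positive real part.

(ii) There are a matrix $K>0$ and constants $L,\lambda_0>0$ with the following property. For every $\lambda\ge\lambda_0$ and every neighbourhood $\mathcal U$ of $(0,0,\xi_0)$, there is a smooth $R(q)>0$ with

$$\sup_q\|R(q)-\lambda K\|\le L\sqrt\lambda\tag{13}$$

for which the closed loop has a non-constant periodic orbit in $\mathcal U$. If every non-zero eigenvalue of $A:=\frac{\partial g}{\partial\xi}(0,0,\xi_0)$ has negative real part, $R$ can be chosen so that the orbit is exponentially orbitally stable.

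*Proof.* Assume that (i) fails.

*Step 1: Low-frequency behaviour.* Write $f=R_0v+\phi$ and linearise, regarding $\phi$ as an input. After subtracting from $\xi$ the vector $\xi_0$ and a suitable linear function of $q$, we obtain

$$\dot q=v,\qquad M_0\dot v=D_1q+D_2v+C\xi-\phi,\qquad\dot\xi=A\xi+Bq,\tag{14}$$

where $M_0=M(0)$. Its transfer matrix, defined by $v=-Y(s)\phi$, satisfies

$$Y^{-1}(s)=M_0s-D_2-s^{-1}\big[D_1+C(sI-A)^{-1}B\big].\tag{15}$$

The transfer matrix from $\phi$ to $q$ is $-Y(s)/s$. By Assumption 2 it is stable, and it vanishes at $s=0$ because $d-d_0$ enters exactly as $\phi$ does. Thus $Y(s)=s^2Y_2+O(s^3)$.

By Lemma 2 in the Appendix, $Y_2$ is symmetric and positive definite. Set $K:=Y_2^{-1}$. The change of coordinates $(q,p)\mapsto(K^{1/2}q,K^{-1/2}p)$ replaces $R$ by $K^{-1/2}RK^{-1/2}$ and $Y_2$ by $I$. We may therefore assume $K=I$, that is,

$$Y^{-1}(s)=s^{-2}[I+O(s)].\tag{16}$$

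*Step 2: A periodic orbit.* Let $\omega:=\lambda^{-1/2}$ be small, and put $\gamma(\tau):=(\cos\tau,\sin\tau,0,\dots,0)$. By (16), the periodic response of (14) has $q=\gamma(\omega t)$ for an input of the form

$$\phi_0(t)=\lambda\omega\,[\gamma'(\omega t)+e(\omega t)],\tag{17}$$

where $e(\tau)$ is a vector sinusoid of period $2\pi$ and amplitude $O(\omega)$.

For vectors $w\ne0$ and $z$, define

$$\Sigma(w,z):=\frac{zw^\top+wz^\top}{|w|^2}-\frac{(w^\top z)\,ww^\top}{|w|^4}.$$

This matrix is symmetric, maps $w$ to $z$, and has norm at most $3|z|/|w|$.

Fix $\omega$ and apply $\phi=\varepsilon\phi_0(t)$ to the nonlinear closed loop. As the Jacobian is Hurwitz, the implicit function theorem applied to the period map yields a periodic solution. It equals the equilibrium plus $\varepsilon$ times the linear response plus $O(\varepsilon^2)$.

For small $\varepsilon$ this solution lies in $\mathcal U$. Its configuration is a loop, since $q/\varepsilon\to\gamma(\omega t)$ in $C^1$. By (17), for small $\varepsilon$ it also satisfies

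$$|\varepsilon\phi_0/\lambda-v|\le L_1\omega|v|,$$

with $L_1$ independent of $\omega$ and $\mathcal U$.

Define $E:=\Sigma(v,\varepsilon\phi_0/\lambda-v)$ on the loop. Extend it to be constant along normals, and multiply by a cut-off function. Then $R:=R_0+\lambda(I+E)$ satisfies $R(q)v=R_0v+\varepsilon\phi_0$ along the solution, which is therefore a periodic orbit of the autonomous closed loop. Finally,

$$\|R-\lambda I\|\le\|R_0\|+3L_1\sqrt\lambda,$$

which gives (13), and $R>0$ for large $\lambda$.

*Step 3: A damping field that attracts to the orbit.* Assume now the condition on $A$. Split $(A,B,C)$ into a nilpotent part $(A_0,B_0,C_0)$ and a Hurwitz part $(A_s,B_s,C_s)$. The nilpotent part is controllable and observable, since otherwise (14) would have the eigenvalue $0$. By (15) and (16), its transfer matrix is $-I/s$. Uniqueness of minimal realisations gives coordinates $\xi=(z,\zeta)$ in which

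$$\dot z=q,\qquad\dot\zeta=A_s\zeta+B_sq,\qquad C\xi=-z+C_s\zeta.$$

We first close the linear system (14) with $\phi=\lambda[I+E(q)]v$, where now

$$E(\gamma(\tau)+n):=\chi(n)\,\Sigma\big(\gamma'(\tau),e(\tau)+n\big),\qquad n\perp\gamma'(\tau).\tag{18}$$

The cut-off $\chi$ takes values in $[0,1]$, equals $1$ near $n=0$, and vanishes for $|n|\ge\omega$. Outside this tube $E:=0$. Thus $\sup\|E\|=O(\omega)$, and by (17) there is a periodic orbit with $q=\gamma(\omega t)$.

Put $\Pi(\tau):=I-\gamma'\gamma'^\top$. Since $e$ and $e'$ are $O(\omega)$, the first variation of $\phi$ along the orbit is

$$\delta\phi=\lambda[I+O(\omega)]\,\delta v+\lambda\omega[\Pi+O(\omega)]\,\delta q.$$

Use the time $\tau=\omega t$ and the $2\pi$-periodic change of variables

$$\delta z=X_1/\omega,\quad\delta q=X_2,\quad\delta v=\omega(X_3-X_1-\Pi X_2),\quad\delta\zeta=X_4/\sqrt\omega.$$

With $X=(X_1,\dots,X_4)$, the variational equations become

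$$
\begin{aligned}
X_1'&=X_2, & X_2'&=-X_1-\Pi X_2+X_3,\\
\omega^3M_0X_3'&=-X_3+O(\sqrt\omega)X,\qquad & \omega X_4'&=A_sX_4+\sqrt\omega\,B_sX_2.
\end{aligned}\tag{19}
$$

*Step 4: Floquet multipliers.* The matrices $-M_0^{-1}$ and $A_s$ are Hurwitz. Variation of constants therefore gives $L_2,\alpha>0$, independent of $\omega$, such that

$$|X_3(\tau)|+|X_4(\tau)|\le L_2e^{-\alpha\tau/\omega}|X(0)|+L_2\sqrt\omega\max_{[0,\tau]}|X|.$$

Combined with the first line of (19) and Gronwall's inequality, this gives $\max_{[0,2\pi]}|X|=O(1)|X(0)|$ for small $\omega$. It follows that $X_3(2\pi)$, $X_4(2\pi)$ and $\int_0^{2\pi}|X_3|\,d\tau$ are all $O(\sqrt\omega)|X(0)|$.

As $\omega\to0$, the monodromy matrix of (19) thus tends to $\operatorname{diag}(P,0,0)$, where $P$ is the monodromy matrix of

$$X_1'=X_2,\qquad X_2'=-X_1-\Pi(\tau)X_2.\tag{20}$$

Along complex solutions of (20),

$$(|X_1|^2+|X_2|^2)'=-2|\Pi X_2|^2.$$

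Hence $\|P\|\le1$, and eigenvalues of modulus one are semisimple.

A solution starting at an eigenvector for such an eigenvalue has $\Pi X_2\equiv0$. Then $X_2=\theta(\tau)\gamma'$ and $X_2''=-X_2$, which gives $\theta''\gamma'-2\theta'\gamma=0$. So $\theta$ is constant and $(X_1,X_2)=\theta(\gamma,\gamma')$. Consequently $1$ is a simple eigenvalue of $P$, and all the others lie in the open unit disc.

For small $\omega$, all but one of the multipliers of (19) therefore lie in the open unit disc. The remaining one is the trivial multiplier $1$, so the orbit is hyperbolic and attracting.

*Step 5: Return to the nonlinear system.* Take $R(q):=R_0+\lambda[I+E(q/\varepsilon)]$, with $E$ from (18). It satisfies (13) uniformly in $\varepsilon$. Divide the deviation of $(q,v,\xi)$ from equilibrium by $\varepsilon$. As $\varepsilon\to0$ with $\lambda$ fixed, the rescaled vector field converges in $C^1$ on compact sets to that of Step 3. A hyperbolic attracting periodic orbit persists under $C^1$-small perturbations, by the implicit function theorem applied to a Poincaré map. For small $\varepsilon$ the resulting orbit lies in $\mathcal U$. ∎

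**R6.** The relative variation in (13) tends to zero as $\lambda\to\infty$. Hence, for any tolerance $\theta>0$, no controller satisfying Assumption 2 is globally stabilising for all $R(q)$ such that $(1-\theta)\bar R\le R(q)\le(1+\theta)\bar R$ for some constant $\bar R>0$. In particular, the prior bound required in [2] cannot simply be dropped within this class of controllers.

**R7.** If $\nabla^2V(0)>0$, the IAC (2) satisfies Assumption 2 with $R_0=0$ and $A=0$. Proposition 1 excludes alternative (i), so this IAC has attracting limit cycles as in (ii). On the other hand, it is GAS under (10). The exponent $1/2$ in (13) therefore cannot be lowered, and the IAC of [1] attains the best possible order of robustness.

**R8.** The mechanism is parametric resonance. Heavy damping and an integrator form a slow oscillator whose damping ratio is $O(\lambda^{-1/2})$. A relative modulation of the same order is enough to sustain its motion.

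## VI. Examples

### A. Manipulator with dry friction and drag

Consider the 2-degree of freedom manipulator of [1], with $f\in\partial\Psi(v)$ and

$$\Psi(v)=\tfrac12v^\top R_dv+\sum_j\Big(\alpha_j|w_j^\top v|+\tfrac13\beta_j|w_j^\top v|^3\Big).$$

The matrix $R_d\ge0$, the coefficients $\alpha_j,\beta_j\ge0$ and the vectors $w_j$ are all unknown. By Proposition 1 and R3, the unmodified IAC (2) drives $(q,p)$ to zero from every initial condition, for all $r,\kappa>0$.

The same holds for the regularised dry friction $\beta v/\sqrt{\alpha+v^2}$ used in [2], which has a convex potential. The gain required by the condition of [2] grows without bound as $\alpha\to0$.

### B. A single degree of freedom

The restriction $\ell\ge2$ in Proposition 4 is essential. Let $\ell=1$, $M=1$, $V=\frac k2q^2$ with $k>0$, and $R_c=r$. Put $k_d=r+\kappa$, $k_p=k+\kappa r$, $k_i=\kappa k$ and $w=kq-\eta-\kappa v$. Then (6) becomes the PID loop

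$$\dot q=v,\qquad\dot v=-[k_d+R(q)]v-w,\qquad\dot w=k_pv+k_iq,$$

which is of a type treated in [12]. Since $k_pk_d>k_i$, for every $R(q)\ge0$ the function

$$k_i\int_0^qs\,[k_d+R(s)]\,ds+k_iqv+\tfrac12k_pv^2+\tfrac12w^2$$

is positive definite and radially unbounded. Its derivative is $-[k_p(k_d+R)-k_i]v^2$, so LaSalle's principle shows that the origin is GAS.

## VII. Conclusion

For fully-actuated systems, the damping-independent IAC of [1] tolerates every convex dissipation potential. With at least two degrees of freedom, these potentials give the only smooth friction laws, vanishing at rest and periodic in the configuration, that it tolerates for all inertias and gains. Its margin for configuration-dependent damping grows like the square root of the damping, and no controller satisfying Assumption 2 achieves a larger order. Nonsmooth controllers, and controllers whose nominal Jacobian is not Hurwitz, are outside the scope of this last result.

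## Appendix

**Lemma 1.** Let $\ell\ge2$ and let $F$ be as in Proposition 2. If $F$ is not the gradient of a convex function of $v$ alone, there is a loop with $\mathcal D<0$.

*Proof.* Call $q(t)=q_0+tv_0+z(t)$ a *run* if $z$ is $T$-periodic, $|\dot z|<|v_0|$, and $F(\cdot+Tv_0,\cdot)=F$. Formula (11) applies to runs.

*Some run has $\mathcal D<0$.* Suppose not. Take $v_0\in\mathbb Q^\ell\setminus\{0\}$ and $T>0$ with $Tv_0\in2\pi\mathbb Z^\ell$. Let $\eta_0$ be the periodic filter state for $z=0$. The choice $z=-\varepsilon\eta_0$ gives

$$\mathcal D=-\frac\varepsilon\kappa\int_0^T|\dot\eta_0|^2dt+O(\varepsilon^2).$$

Hence $\eta_0$ is constant, and so is $F(q_0+tv_0,v_0)$. By continuity, $F(q+tv,v)=F(q,v)$ for all $q,v,t$.

If the components of $v$ are rationally independent, the line $q+tv$ is dense modulo $2\pi\mathbb Z^\ell$, so $F(\cdot,v)$ is constant. Such $v$ are dense, so $F$ does not depend on $q$.

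Every period $T$ is now allowed. For $v_0\ne0$, $w\in\mathbb C^\ell$ and real $\omega\ne0$, take $\dot z=\varepsilon\operatorname{Re}(we^{i\omega t})$. Since $f-\eta$ has zero mean,

$$\mathcal D=\frac{\varepsilon^2T}{2}\operatorname{Re}\Big[\frac{i\omega}{\kappa+i\omega}\,Q\Big]+O(\varepsilon^3),\qquad Q:=\bar w^\top\frac{\partial F}{\partial v}(v_0)\,w.$$

Thus $\omega^2\operatorname{Re}Q-\kappa\omega\operatorname{Im}Q\ge0$ for all $\omega$, so $Q$ is real and nonnegative. As $w$ is arbitrary, the Jacobian of $F$ is symmetric and positive semidefinite at every $v_0\neq0$, and by continuity everywhere. Then $F$ is the gradient of a convex function, a contradiction.

*Closing the run.* Take a run with $\mathcal D=\mathcal D_0<0$. Along it, $v_0^\top q$ increases strictly and the components orthogonal to $v_0$ are bounded. Since $\ell\ge2$, there is a line $\mathcal L$ parallel to $v_0$ that misses the run.

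Fix two simple regular arcs. The arc $\Gamma_+$ starts at $q(0)$, initially coincides with the run, and ends moving along $\mathcal L$ with velocity $-v_0$. The arc $\Gamma_-$ leads from this motion on $\mathcal L$ back to the run, ending at $q(0)$. Choose them with end points on the hyperplane $v_0^\top(q-q(0))=0$, and with interiors on its positive and negative sides respectively.

For an integer $N\ge1$, follow the run during $[0,NT]$, then $\Gamma_++NTv_0$, then $\mathcal L$ with velocity $-v_0$, and finally $\Gamma_-$. The result is a smooth loop. Along it $v$, $f$ and $\eta$ are bounded independently of $N$.

In the second integral of (11), the line contributes nothing and the two arcs contribute $O(1)$. On the run, $\eta$ differs from the $T$-periodic filter state by $O(e^{-\kappa t})$. Hence $\mathcal D=N\mathcal D_0+O(1)$, which is negative for large $N$. ∎

**Lemma 2.** In the setting of Proposition 4, if alternative (i) fails then $Y_2=Y_2^\top>0$.

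*Proof.* Fix a matrix $S>0$. Suppose $SY(s)$ had an eigenvalue $-1/t<0$ at a point with $\operatorname{Re}s>0$. Then $\det(I+tSY(s))=0$, so $s$ would be a closed-loop eigenvalue for $R=R_0+tS$. This is excluded.

Since $\det Y\not\equiv0$ and $Y=O(s^2)$, each eigenvalue of $SY(s)$ has a Puiseux expansion $\beta s^\alpha(1+o(1))$ at $s=0$, with $\beta\neq0$ and $\alpha\ge2$. On a small half circle in $\operatorname{Re}s>0$, its argument covers any given compact part of the interval

$$(\arg\beta-\alpha\pi/2,\ \arg\beta+\alpha\pi/2).$$

This interval contains an odd multiple of $\pi$ unless $\alpha=2$ and $\beta>0$. Therefore all eigenvalues of $SY_2$ are real and positive. In particular, $Y_2$ is invertible.

Letting $S\to ZZ^\top$ shows that $Z^\top Y_2Z$ has real nonnegative eigenvalues for every real matrix $Z$ with $\ell$ rows. Taking one column gives $z^\top Y_2z\ge0$ for all $z$.

Now take any plane, and let the columns of $Z$ be a basis of it that diagonalises this quadratic form. Then

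$$Z^\top Y_2Z=\begin{bmatrix}a_1&b\\-b&a_2\end{bmatrix},\qquad a_1,a_2\ge0.$$

Multiply the first column of $Z$ by $\sqrt t$. The eigenvalues remain real, so

$$4b^2\le(ta_1-a_2)^2/t\qquad\text{for all }t>0.$$

The infimum of the right-hand side is zero, so $b=0$. As the plane was arbitrary, $Y_2$ is symmetric. Being positive semidefinite and invertible, it is positive definite. ∎
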